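\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Sm}{\mathbb S^m}
\DeclareMathOperator{\trace}{trace}

\begin{document}

\title{A Short Proof of Type I Finite Sample Smeariness on Spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sample Fr\'echet means of spherical data fluctuate more than Euclidean theory
predicts. The excess is measured by the variance modulation \(m_n\), which equals
\(1\) in Euclidean space. Pal (2026) proved that, for absolutely continuous
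distributions on \(\Sm\), \(m\ge2\), which satisfy the classical central limit
theorem (CLT) and a moment bound, \(m_n\) converges to a limit larger than \(1\).
This is Type~I finite sample smeariness (FSS). That proof computes the Hessian of
the Fr\'echet function and bounds its spectrum.

We give a proof which never differentiates the Fr\'echet function. One elementary
distance inequality, used at the population mean and at the sample mean, shows
that the error of the sample mean is always at least that of the tangent-space
average, with an explicit surplus. Taking expectations gives
\(m_n\ge1+c(1-1/n)\) for \textit{every} \(n\), where \(c>0\) unless the
distribution is concentrated on a great circle. The CLT and the moment bound are
needed only to show that \(m_n\) has a finite limit.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{scn:introduction}

\subsection{Fr\'echet means and their central limit theorem}

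Let \(\Sm\subset\mathbb R^{m+1}\), \(m\ge2\), be the unit sphere with its geodesic
distance \(d\). A Borel probability measure \(\nu\) on \(\Sm\) has the Fr\'echet
function
\[
F_\nu(p):=\int_{\Sm}d^2(p,x)\,d\nu(x),\qquad p\in\Sm,
\]
whose global minimizers are the Fr\'echet means of \(\nu\). Throughout,
\(X_1,X_2,\dots\) are i.i.d.\ with law \(\mu\), the point \(N\) is a Fr\'echet mean
of \(\mu\), and \(\hat\mu_n\) is a measurably chosen Fr\'echet mean of the empirical
measure \(n^{-1}\sum_{i=1}^n\delta_{X_i}\).

We write \(\log_px\) for the vector in \(T_p\Sm\) of length \(d(p,x)\le\pi\) which
\(\exp_p\) sends to \(x\). For \(x=-p\) we fix any one such vector. Put
\[
Y_i:=\log_NX_i,\qquad U_n:=\log_N\hat\mu_n,\qquad
\Sigma:=\operatorname{Cov}(Y_1),
\]
and let \(H:=D^2(F_\mu\circ\exp_N)(0)\) when this Hessian exists. In the classical,
or \textit{non-smeary}, regime of \citet{BP2005}, \(H\) is positive definite and
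\begin{equation}\label{eqn:CLT}
\sqrt n\,U_n\xrightarrow{\mathcal D}\mathcal N(0,4H^{-1}\Sigma H^{-1}).
\end{equation}

\subsection{Variance modulation and finite sample smeariness}

The following notions are due to \citet{HEH2020} and \citet{EHH2021}. We take them
in the form used by \citet{Pal2026}.

\begin{definition}[\textbf{Modulation and the two types of FSS}]\label{def:FSS}
Suppose that \(V:=\E[d^2(N,X_1)]>0\). The \textit{variance modulation} is
\[
m_n:=\frac{n\,\E[d^2(N,\hat\mu_n)]}{V}.
\]
The law \(\mu\) is \textit{finite sample smeary} if \(1<\sup_nm_n<\infty\). It is
then of \textit{Type~I} if \(\liminf_nm_n>1\), and of \textit{Type~II} if
\(\limsup_nm_n=1\). In the non-smeary regime, the limit \(m_\infty\) of \(m_n\), if
there is one, is the \textit{asymptotic modulation}.
\end{definition}

Both types occur on the circle; see \citet{HEH2020}. For \(m\ge2\),
\citet[Theorem~6]{EHH2021} obtained Type~I FSS for non-smeary rotationally
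symmetric laws other than point masses. \citet[Theorem~5.4]{Pal2026} removed the
symmetry assumption for absolutely continuous laws, under \eqref{eqn:CLT} and a
uniform moment bound. That theorem is the subject of the present paper. The results
of \citet{Pal2026} on dimension dependence and on tests are not revisited.

\subsection{Main results and contribution}

Our main contribution is a short proof of Pal's theorem, restated below as
Theorem~\ref{thm:typeI}. The earlier proofs work with the limiting covariance in
\eqref{eqn:CLT}. That of \citet{Pal2026} expands the squared distance to second
order, differentiates under the integral sign away from the cut locus to get a
formula for \(H\), derives the strict spectral bound \(H\prec2I\) from this formula,
and concludes with a matrix trace inequality.

None of these four steps is needed. We compare \(\hat\mu_n\) directly with the
tangent average \(\bar Y_n:=n^{-1}\sum_{i=1}^nY_i\). If \(F_n\) is the Fr\'echet
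function of the empirical measure, then for every sample
\begin{equation}\label{eqn:idea}
\|\bar Y_n\|^2\le F_n(N)-F_n(\hat\mu_n)\le d^2(N,\hat\mu_n).
\end{equation}
The first inequality holds because \(\exp_N\) does not increase distances, and the
second because \(\exp_{\hat\mu_n}\) does not. Since \(\E\|\bar Y_n\|^2=V/n\), this
already gives \(m_n\ge1\). Recording how much \(\exp_N\) shortens distances gives a
gap which persists as \(n\to\infty\).

The resulting bound, Theorem~\ref{thm:finite-n}, goes beyond the asymptotic
statement. It holds at every sample size, and it requires no density, no uniqueness
of the mean, no condition at the cut locus and no CLT. The argument draws on ideas
from comparison geometry, from gradient descent and from \citet{LPRS2023}; these are
identified in Remark~\ref{rmk:sources}.

\subsection{Organization of the paper}

Section~\ref{scn:distance} proves the distance inequality, Lemma~\ref{lem:hinge}.
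Section~\ref{scn:mean} integrates it to obtain a sharpened form of
\eqref{eqn:idea}, Proposition~\ref{prop:mean}. Section~\ref{scn:FSS} takes
expectations, proves the two theorems, and ends with remarks on earlier work.

\section{An upper bound for the Riemannian squared distance on
\texorpdfstring{\(\Sm\)}{the sphere}}\label{scn:distance}

This section contains the only geometric computation of the paper. We use the
exterior product \(u\wedge v\) of tangent vectors. It is bilinear, vanishes exactly
when \(u\) and \(v\) are linearly dependent, and has Euclidean norm given by
\(\|u\wedge v\|^2=\|u\|^2\|v\|^2-\langle u,v\rangle^2\).

\begin{lemma}[\textbf{The exponential map shortens distances}]\label{lem:hinge}
Let \(p\in\Sm\), and let \(u,v\in T_p\Sm\) have length at most \(\pi\). Then
\begin{equation}\label{eqn:hinge}
\boxed{\,d^2(\exp_pu,\exp_pv)\le\|u-v\|^2-\frac1{\pi^2}\|u\wedge v\|^2.\,}
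\end{equation}
\end{lemma}

\begin{proof}
Let \(z(t):=u+t(v-u)\), \(0\le t\le1\). It suffices to bound the squared speed of
the curve \(\exp_pz(t)\) by the right side of \eqref{eqn:hinge}. If
\(u\wedge v=0\), this curve runs along a great circle with speed \(\|u-v\|\), and
we are done.

Otherwise \(z\) avoids the origin. Write \(z=R(\cos\theta\,e_1+\sin\theta\,e_2)\),
where \(0<R\le\pi\) and \(e_1,e_2\) is an orthonormal basis of the span of \(u,v\).
Then
\[
\dot R^2+R^2\dot\theta^2=\|u-v\|^2,\qquad
R^2|\dot\theta|=\|z\wedge\dot z\|=\|u\wedge v\|.
\]
Since \(R/\pi\le\sin(R/2)\le R/2\), we have
\(\sin^2R=4\sin^2(R/2)\,(1-\sin^2(R/2))\le R^2-R^4/\pi^2\). Hence the squared speed
of \(\exp_pz=(\cos R)\,p+(\sin R)(\cos\theta\,e_1+\sin\theta\,e_2)\) is
\[
\dot R^2+(\sin^2R)\,\dot\theta^2
\le\dot R^2+R^2\dot\theta^2-\frac{(R^2\dot\theta)^2}{\pi^2}
=\|u-v\|^2-\frac1{\pi^2}\|u\wedge v\|^2.\qedhere
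\]
\end{proof}

\section{A lower bound for the distance to a Fr\'echet mean}\label{scn:mean}

This section is deterministic. The measure is arbitrary, so the result applies both
to \(\mu\) and to empirical measures.

\begin{proposition}[\textbf{Fr\'echet mean versus tangent average}]\label{prop:mean}
Let \(q\) be a Fr\'echet mean of a Borel probability measure \(\nu\) on \(\Sm\), and
put \(b_p:=\int\log_px\,d\nu(x)\) for \(p\in\Sm\). Then \(b_q=0\), and for every
\(p\in\Sm\),
\begin{equation}\label{eqn:sandwich}
\boxed{\,\|b_p\|^2+\frac1{\pi^2}\int\|b_p\wedge\log_px\|^2\,d\nu(x)
\le F_\nu(p)-F_\nu(q)\le d^2(p,q).\,}
\end{equation}
\end{proposition}

\begin{proof}
Take \(v=\log_px\) in \eqref{eqn:hinge} and integrate. For every \(p\) and every
\(u\in T_p\Sm\) with \(\|u\|\le\pi\), this gives
\begin{equation}\label{eqn:integrated}
F_\nu(\exp_pu)\le F_\nu(p)-2\langle u,b_p\rangle+\|u\|^2
-\frac1{\pi^2}\int\|u\wedge\log_px\|^2\,d\nu(x).
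\end{equation}
The left side is at least \(F_\nu(q)\). Choosing \(u=b_p\), which has length at most
\(\pi\), therefore yields the first inequality in \eqref{eqn:sandwich}. For \(p=q\),
that inequality forces \(b_q=0\). Now apply \eqref{eqn:integrated} at the base point
\(q\), with \(u=\log_qp\), and drop the last term. The result is
\(F_\nu(p)\le F_\nu(q)+d^2(p,q)\), which is the second inequality.
\end{proof}

\section{Type I finite sample smeariness}\label{scn:FSS}

This section applies Proposition~\ref{prop:mean} to the sample. We first bound the
modulation for fixed \(n\), and then let \(n\to\infty\).

\begin{theorem}[\textbf{Lower bound for the modulation at every sample size}]
\label{thm:finite-n}
Let \(\mu\) be any Borel probability measure on \(\Sm\) with a Fr\'echet mean \(N\)
and \(V>0\). Put \(W:=\E\|Y_1\wedge Y_2\|^2\). Then, for every \(n\ge1\),
\begin{equation}\label{eqn:finite-n}
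\boxed{\,m_n\ge1+\Bigl(1-\frac1n\Bigr)\frac{W}{\pi^2V}.\,}
\end{equation}
Moreover, \(W>0\) unless \(\mu\) is concentrated on a great circle through \(N\).
\end{theorem}

\begin{proof}
Proposition~\ref{prop:mean}, applied to \(\mu\), gives \(\E Y_i=0\). Applied to the
empirical measure, with \(p=N\) and \(q=\hat\mu_n\), it gives
\[
d^2(N,\hat\mu_n)\ge\|\bar Y_n\|^2
+\frac1{\pi^2n}\sum_{i=1}^n\|\bar Y_n\wedge Y_i\|^2 .
\]
The first term has expectation \(V/n\). Next,
\(\bar Y_n\wedge Y_i=n^{-1}\sum_{j\ne i}Y_j\wedge Y_i\), and conditionally on
\(Y_i\) the \(n-1\) summands are independent and centered. Hence
\(\E\|\bar Y_n\wedge Y_i\|^2=(n-1)W/n^2\). Taking expectations in the display and
multiplying by \(n/V\) proves \eqref{eqn:finite-n}.

Suppose that \(W=0\). Since \(\mathbb P(Y_1\ne0)>0\), Fubini's theorem provides a
vector \(y\ne0\) with \(y\wedge Y_2=0\) almost surely. Thus \(\mu\) is concentrated
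on the great circle \(\exp_N(\mathbb Ry)\).
\end{proof}

The next statement is Theorem~5.4 of \citet{Pal2026}, with an explicit gap added.
There the density is also assumed to vanish near \(-N\), which ensures that \(H\)
exists. We have no other use for that assumption.

\begin{theorem}[\textbf{Type I FSS under the classical CLT}]\label{thm:typeI}
Let \(\mu\) be an absolutely continuous law on \(\Sm\), \(m\ge2\), whose only
Fr\'echet mean is \(N\). Suppose that \(H\) exists and is positive definite, that
\eqref{eqn:CLT} holds, and that
\(\sup_n\E\|\sqrt n\,U_n\|^{2+\delta}<\infty\) for some \(\delta>0\). Then
\(m_\infty\) exists,
\[
m_\infty=\frac{\trace(4H^{-1}\Sigma H^{-1})}{V}\ge1+\frac{W}{\pi^2V}>1,
\]
and \(\mu\) is finite sample smeary of Type~I.
\end{theorem}

\begin{proof}
If real random variables converge in distribution and are bounded in \(L^r\) for
some \(r>1\), then they are uniformly integrable, and their means converge to the
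mean of the limit \citep[Theorem~3.5]{Billingsley1999}. By hypothesis this applies
to \(n\,d^2(N,\hat\mu_n)=\|\sqrt n\,U_n\|^2\). So \(m_n\) converges to the stated
finite value, and in particular \(\sup_nm_n<\infty\). Great circles have zero volume
because \(m\ge2\), so \(V>0\) and \(W>0\). Letting \(n\to\infty\) in
\eqref{eqn:finite-n} completes the proof.
\end{proof}

The remaining remarks are not used in the proofs above.

\begin{remark}[\textbf{Sources of the ideas}]\label{rmk:sources}
Without its last term, \eqref{eqn:hinge} is the classical hinge comparison for
nonnegative curvature, and mapping a straight segment by \(\exp_p\) is a standard
device of comparison geometry; see \citet{CheegerEbin2008}. The map
\(p\mapsto\exp_pb_p\) is the usual gradient step for computing Fr\'echet means,
studied by \citet{ATV2013}. The first inequality in \eqref{eqn:sandwich} is the
familiar descent estimate for this step, with a curvature term retained. The
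identity \(b_q=0\) is well known, and the second inequality in \eqref{eqn:sandwich}
also follows from the variance equality of \citet{ALP2020} and
\citet[Theorem~8]{LPRS2023}.

The closest argument that we know is in \citet[Section~3.2]{LPRS2023}. There
\(d(N,\hat\mu_n)\) is bounded \textit{above} by a multiple of \(\|\bar Y_n\|\),
which gives \(m_n\le1\) when the curvature is nonpositive and bounded below. We make
the same comparison in the opposite direction and keep the surplus term. We have not
found \eqref{eqn:finite-n} in the literature. The uniform integrability step in
Theorem~\ref{thm:typeI} is the one step shared with \citet{Pal2026}.
\end{remark}

\begin{remark}[\textbf{Size of the gap}]
Since \(\E Y_1=0\), we have \(V=\trace\Sigma\) and
\(W=(\trace\Sigma)^2-\trace(\Sigma^2)\), so the bound \eqref{eqn:finite-n} depends
on \(\mu\) only through \(\Sigma\). For laws whose support has small diameter
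\(\varepsilon\), the trace of the expansion in \citet[Theorem~7]{Pennec2019} reads,
on the unit sphere and for fixed \(n\),
\[
n\,\E[d^2(N,\hat\mu_n)]=V+\frac23\Bigl(1-\frac1n\Bigr)W+O(\varepsilon^5).
\]
Thus Pennec's correction term, with \(2/3\) lowered to \(1/\pi^2\), is a lower bound
for all laws. We do not claim that \(1/\pi^2\) is the best constant in
\eqref{eqn:finite-n}.
\end{remark}

\begin{remark}[\textbf{The spectral bound as a by-product}]
In the setting of Theorem~\ref{thm:typeI}, take \(\nu=\mu\), \(p=N\) and \(u=tw\)
in \eqref{eqn:integrated}, with \(\|w\|=1\). Comparing the terms of order \(t^2\) as
\(t\to0\) gives
\(\frac12w^{\mathsf T}Hw\le1-\pi^{-2}\,\E\|w\wedge Y_1\|^2<1\). This recovers the
bound \(H\prec2I\) of \citet[Lemma~5.3]{Pal2026} without a formula for \(H\).
\end{remark}

\begin{remark}[\textbf{Absence of Type II FSS}]
\citet[Conjecture~7]{EHH2021} conjectured Type~I FSS for every law on \(\Sm\) that
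has a unique mean and whose support has a convex closure of nonzero volume.
Theorem~\ref{thm:finite-n} gives \(\liminf_nm_n>1\), and so excludes Type~II, for
every law not concentrated on a great circle. The other requirement for Type~I,
namely \(\sup_nm_n<\infty\), needs some additional hypothesis, since it fails for
the smeary laws of \citet{EH2019}.
\end{remark}

\end{document}
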